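# The Approximation Threshold for Explainable $k$-Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explainable clustering describes its $k$ clusters by a decision tree with axis-aligned tests. For $k$-medians, Gupta, Pittu, Svensson and Yuan (FOCS 2023) proved that some such tree costs at most $1+H_{k-1}$ times the unrestricted optimum. Their tree is built from optimal centers, which are NP-hard to approximate, and their hardness result for finding the best tree stops at $\frac12\ln k$.

We show that $1+H_{k-1}$ is the approximation threshold. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that receives only the data and returns a tree of expected cost at most $(1+\varepsilon)(1+H_{k-1})$ times the unrestricted optimum. Thus the constant-factor loss that is unavoidable for ordinary $k$-medians need not be paid on top of the price of explainability.

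Conversely, a factor of $(1-\varepsilon)(1+H_{k-1})$ is NP-hard to achieve, and W[2]-hard in the parameter $k$. This holds even if optimal centers are supplied and some optimal clustering is itself explainable.

## 1 Introduction

A clustering is easier to trust when one can say why each point belongs to its cluster. The usual answer, that its center is the nearest one, may involve every feature of the data. Dasgupta, Frost, Moshkovitz and Rashtchian [DFMR20] proposed describing the clusters by a *threshold tree* instead. Each internal node compares one coordinate with a threshold, and each of the $k$ leaves is a cluster. The worst-case loss caused by this restriction is called the *price of explainability*.

For $k$-medians this price is well understood. Write $\mathrm{OPT}$ for the unrestricted optimum, $\mathrm{OPT}_{\rm tree}$ for the cost of the best tree, and
$$\beta_k:=1+H_{k-1}=\ln k+O(1).$$
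Dasgupta et al. proved that the price is between $\Omega(\ln k)$ and $O(k)$. Three papers [GJPS21, MS21, EMN22] obtained polylogarithmic upper bounds by separating the centers of a reference clustering with random cuts. Gupta, Pittu, Svensson and Yuan [GPSY23] then showed that this *Random Thresholds* algorithm loses a factor of at most $\beta_k$, and that on some instances every tree loses $(1-o(1))\ln k$.

These results describe which trees exist. Two gaps remain when we ask which trees can be found.

First, the bound $\beta_k$ is not algorithmic. From a $\gamma$-approximate reference clustering, Random Thresholds guarantees $\gamma\beta_k\cdot\mathrm{OPT}$. Since $k$-medians in $\ell_1$ is APX-hard [CK19, CKL22], no progress on ordinary clustering can bring $\gamma$ close to $1$, unless $\mathrm P=\mathrm{NP}$. Our main result removes the factor $\gamma$ nevertheless.

**Theorem 1 (Algorithm).** *For every fixed $\varepsilon>0$, there is a randomized algorithm with expected polynomial running time that, given $\mathcal X\subseteq\mathbb R^d$ and $k$, outputs a threshold tree with at most $k$ leaves and expected cost at most $(1+\varepsilon)\beta_k\cdot\mathrm{OPT}$.*

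Second, one would like to do better on data that admits a good tree. This question was raised in [BFG+22, Lab22]. Gupta et al. showed that $\mathrm{OPT}_{\rm tree}$ is hard to approximate within $(\frac12-o(1))\ln k$. This leaves room for algorithms that beat the worst-case price on explainable data. We rule them out.

**Theorem 2 (Hardness).** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish between*
$$\mathrm{OPT}_{\rm tree}=\mathrm{OPT}\qquad\text{and}\qquad \mathrm{OPT}_{\rm tree}\ge(1-\varepsilon)\beta_k\cdot\mathrm{OPT},$$
*even when optimal unrestricted centers are part of the input. The same problem is W[2]-hard with parameter $k$.*

The logarithmic order of the approximability was known. Theorems 1 and 2 locate the threshold itself and show that it equals the price of explainability. The worst-case bound can be attained efficiently on every instance, and it cannot be improved even on perfectly explainable ones.

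Theorem 1 follows from a rounding theorem, which says that a fractional reference clustering is asymptotically as good as an integral one. A *fractional solution* consists of a measure $y$ of total mass $k$ on a finite set $F\subseteq\mathbb R^d$, and a probability measure $\mu_x\le y$ for each $x\in\mathcal X$. The fractional cost of $x$ is $c_x:=\sum_p\mu_x(p)\|x-p\|_1$.

**Theorem 3 (Rounding).** *For every $\varepsilon>0$ there is a $k_0$ with the following property. Given a fractional solution with $k\ge k_0$, one can sample, in expected polynomial time, a threshold tree with at most $k$ leaves and a center for each leaf, such that the center $\pi(x)$ of the leaf of $x$ satisfies*
$$\mathbb E\|x-\pi(x)\|_1\le(1+\varepsilon)\ln k\cdot c_x\qquad\text{for every }x\in\mathcal X.$$

### 1.1 Outline and Technical Overview

**Cutting before choosing centers.** If we round $y$ to $k$ centers and then cut, the two losses multiply. We therefore reverse the order. We sample $O_\varepsilon(k)$ *anchors* from $y$, and use random cuts to divide space into *pieces* with $O_\varepsilon(\ln k)$ anchors each. Only then do we open $k$ anchors, according to the mass of $y$ that each piece has received. Losses inside a piece are polynomial in $\ln\ln k$. The leading term comes only from the part of $\mu_x$ that is cut away from $x$.

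**Patience.** A cut with many anchors on both sides can always be applied, because both sides have enough mass to pay for a center. A cut with few anchors on one side can split a unit of mass into two fractions, neither of which is opened. We cannot reject all such cuts, since on a star there are no others. We postpone them until some anchor on the sparse side has been exposed to them for long enough. That anchor is then removed quickly, so each individual cut of this kind is dangerous only briefly.

**Keeping the constant equal to one.** Let cuts arrive at unit rate. If the cell of $x$ stays crowded until time $\sigma$, then its anchors lie within about $(\ln k)/\sigma$ of $x$. A fixed cut $T$ has time $\sigma$ in which to do this damage, which suggests a total of $\ln k$. The calculation requires that $\sigma$ not depend on when $T$ arrives, and postponing cuts destroys this property. We restore it by measuring crowding with *fresh* anchors only, namely those that no rejected cut has tried to remove. Fresh anchors satisfy a version of the monotonicity lemma of [GPSY23].

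**Locking a perfect tree.** For hardness, we start from a hitting-set instance of [GPSY23] and add a coordinate of tiny range that explains it perfectly. Further tiny coordinates make a cut on that coordinate expensive unless the tree has first solved a Set Cover instance. The reduction does not use the PCP theorem.

**Outline.** The algorithm is in §2 and its analysis in §3. We prove Theorem 2 in §4. Three auxiliary proofs appear in Appendix A.

### 1.2 Further Related Work

Makarychev and Shan [MS23] independently proved an $O(\ln k)$ bound for Random Thresholds. Other work treats low dimensions [CH22], additional leaves [MS22] and $\ell_p^p$ objectives [Kul26]. Bandyapadhyay et al. [BFG+22] proved NP-hardness and W[2]-hardness of finding the best tree exactly, and Laber [Lab22] proved APX-hardness. Our results concern $k$-medians only.

For ordinary $k$-median, see [CGL+25, BGH+26] and their references. Our anchors use the filtering and bundling ideas of [CGTS02, CL12], and our candidate centers come from small samples, as in [KSS10]. The average distance from a point to the others in its random cell, which we use in Lemma 12, is also central to the quadtree analysis of [CJLW22].

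### 1.3 Preliminaries and Notation

All norms are $\ell_1$ norms. The cost of a tree is the sum of the optimal $1$-median costs of its leaves. The constant in $O_\varepsilon(\cdot)$ depends only on $\varepsilon$, and the constant in $O(\cdot)$ is absolute. We assume that uniform and exponential random variables can be sampled exactly.

*Cuts.* A cut $(i,\theta)$ has the two sides $\{u:u_i\le\theta\}$ and $\{u:u_i>\theta\}$. We take $\theta$ from a bounded interval containing all coordinates of $\mathcal X\cup F$, and write $\lambda$ for Lebesgue measure on cuts. The cuts separating $u$ from $v$ have measure $\|u-v\|$. For a set $W$ and a cut $S$, let $W[S,u]$ be the part of $W$ on the same side of $S$ as $u$.

**Fact 4 [GPSY23].** *Given a finite $U\subseteq\mathbb R^d$, Random Thresholds samples in polynomial time a tree with one point of $U$ in each leaf. For every $x\in\mathbb R^d$, the expected distance from $x$ to the point in its leaf is at most $\beta_{|U|}\min_{u\in U}\|x-u\|$.*

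**Fact 5 [FRT04].** *For a metric on at most $N$ points, one can sample in polynomial time an ultrametric that dominates it and expands each distance by $O(\ln N)$ in expectation.*

*Streams.* A *stream* is a Poisson process $\Pi$ of pairs $(S,t)$, with intensity $d\lambda(S)\,dt$. We say that $S$ arrives at time $t$. We use two standard properties [Bre81, LP17].

**Fact 6.** *(a) (Mecke formula.) For $f\ge0$,*
$$\mathbb E\sum_{(S,t)\in\Pi}f\bigl(S,t,\Pi\setminus\{(S,t)\}\bigr)=\iint\mathbb E f(S,t,\Pi)\,dt\,d\lambda(S).$$
*(b) Suppose that at each time $t$ before a stopping time $\tau$, the past determines a set of cuts of measure $\rho_t$ whose arrival would trigger $\tau$. Then*
$$\mathbb E\int_0^\tau\rho_t\,dt\le1\qquad\text{and}\qquad \mathbb E\Bigl[\mathbf 1[\tau>t]\,e^{\int_0^t\rho_s\,ds}\Bigr]\le1 .$$
*Part (b), and part (a) for $f$ determined by the past, also hold conditionally from any stopping time onward.*

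## 2 Explainable $k$-Medians via Patient Thresholds

### 2.1 Reducing to a Fractional Solution

**Lemma 7 (Candidates).** *For fixed $\varepsilon\in(0,1)$, one can compute in polynomial time a set $F$ that contains at most $k$ centers of total cost at most $(1+\varepsilon)\mathrm{OPT}$.*

The proof is in Appendix A.

*Proof of Theorem 1, given Theorem 3.* If $k<k_0$, find the best set of at most $k$ centers in $F$ by enumeration and apply Fact 4. Otherwise, minimize $\sum_xc_x$ over fractional solutions on $F$. This is a linear program of value at most $(1+\varepsilon)\mathrm{OPT}$. Apply Theorem 3, use $\ln k\le\beta_k$, and rescale $\varepsilon$. ∎

It suffices to prove Theorem 3 for $\varepsilon\le\frac14$, with $1+O(\varepsilon)$ in place of $1+\varepsilon$. Set
$$M=1+\Bigl\lceil\frac{e^{1/\varepsilon^2}}{\varepsilon}\Bigr\rceil,\qquad L=M+\Bigl\lceil\frac{2M}{\varepsilon}\Bigr\rceil,\qquad J=\Bigl\lceil\frac L\varepsilon\Bigr\rceil,\qquad N=16^J\lceil30L\ln k\rceil .$$
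Thus $M$, $L$ and $J$ are constants, $J\ge1/\varepsilon^2$, and $N=O_\varepsilon(\ln k)$.

### 2.2 The Anchors

**Lemma 8 (One Round).** *One can sample in polynomial time a measure $\hat y$ of total mass $k$, supported on at most $2k+1$ points of $F$, such that:*

1. *all but at most one of the support points have mass at least $\frac12$;*
2. *each $Y\subseteq F$ is disjoint from the support with probability at most $e^{-y(Y)}$;*
3. *each $x\in\mathcal X$ has a probability measure $\hat\mu_x\le\hat y$ with $\mathbb E\sum_p\hat\mu_x(p)\|x-p\|\le8c_x$.*

The proof is in Appendix A. Run $M$ independent rounds. The *anchors* are the union $B$ of their supports, so $|B|\le M(2k+1)$. Define
$$y'=(1-\varepsilon)y+\frac\varepsilon M\sum_{j=1}^M\hat y^{(j)},\qquad \mu'_x=(1-\varepsilon)\mu_x+\frac\varepsilon M\sum_{j=1}^M\hat\mu^{(j)}_x .$$
Then $y'$ has total mass $k$, and $\mu'_x\le y'$. All but at most $M$ anchors have $y'$-mass at least $\varepsilon/(2M)$. Hence
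$$\text{any }L\text{ anchors have total }y'\text{-mass at least }1.\tag{1}$$

### 2.3 The Cutting Process

At time $0$ there is one cell, $\mathbb R^d$, and every anchor is *fresh*. A cell is *active* while it contains at least $2L$ fresh anchors. Once it is inactive, it is called a *piece* and the process leaves it alone. Each active cell receives its own independent stream.

Consider an active cell whose set of anchors, fresh or not, is $V$. A cut $S$ is *light for* a point $u$ if $|V[S,u]|<L$. For $b\in V$, let $\ell_t(b)$ be the measure of the cuts that are light for $b$ at time $t$. Call $b$ *ripe* if $t\,\ell_t(b)\ge J$. A side of a cut is *supported* if it contains at least $L$ anchors of $V$, or a ripe one.

> *Patient Thresholds.* When a cut arrives in an active cell, **accept** it and split the cell if both sides are supported. Otherwise exactly one side is unsupported. **Reject** the cut, and mark the anchors on that side as no longer fresh.

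Cells only shrink, so $\ell_t(b)$ is nondecreasing and ripe anchors stay ripe. If $b$ is unripe at time $t$, then $\int_0^t\ell_s(b)\,ds\le t\,\ell_t(b)<J$. Therefore
$$\int\ell_t(b)\,\mathbf 1[b\text{ is unripe at }t]\,dt\le J.\tag{2}$$

There are $O(|B|)$ acceptances, ripenings and losses of freshness in total. Between these events, the cuts that would change the state form a fixed union of $O(d|B|)$ intervals. So the process can be simulated in polynomial time.

**Lemma 9 (Pieces Are Small).** *With probability $1-O_\varepsilon(1/k)$, every piece contains at most $N$ anchors.*

The proof is in Appendix A. Call this event $\mathcal G$. If it fails, the algorithm starts over.

### 2.4 Opening Centers

Every piece contains an anchor. In each piece $P$, move the $y'$-mass of each point to a nearest anchor in $P$, and sample an ultrametric $D_P$ on the anchors of $P$ using Fact 5. Order $B$ so that the anchors of every cell, and of every ball of every $D_P$, are consecutive. This is possible because these sets form a laminar family.

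Lay out the anchors in this order as half-open intervals covering $[0,k)$, with lengths equal to their masses. Draw $\xi$ uniformly from $[0,1)$, and *open* each anchor whose interval meets $\xi+\mathbb Z$. At most $k$ anchors are opened, and
$$\text{a cell or ball of mass }m\text{ contains an open anchor with probability }\min(1,m).\tag{3}$$

The accepted cuts form a tree. Whenever one side of a cut has no open anchor, remove the cut and that side. Finally, run Random Thresholds on the open anchors of each remaining piece. The result has one leaf for each open anchor. At every accepted cut, a data point goes to its own side if that side has an open anchor, and to the other side otherwise.

## 3 Bounding the Expected Cost

Fix $x\in\mathcal X$, translate so that $x=0$, and write $c=c_x$. Let $P(x)$ be the piece containing $x$. At any time, the cell containing $x$ is called the *home cell*.

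### 3.1 The Trunk

We follow a path of cells, called the *trunk*, starting at the root. Suppose a cut is accepted in the current trunk cell. If the child on the side of $x$ is active, the trunk moves into it. Otherwise that child is called an *exit*, and the trunk moves into the other child. The trunk *ends* when its cell is inactive. While the home cell is active, it is the trunk cell.

The arrivals along the trunk, continued independently after its end, form a stream $\Pi$ that is independent of the anchors. Let $V_t$ and $K_t$ be the anchors and the fresh anchors of the trunk cell at time $t$. We distinguish three types of cuts at time $t$:

- $S$ is *large* if $|K_t[S,x]|\ge2L$;
- $S$ is *light* if $|V_t[S,x]|<L$;
- $S$ is *medium* otherwise.

Light and medium cuts are called *small*. The type of an arriving cut refers to the state just before its arrival.

The fresh anchors evolve in the same way whether a cut is accepted or rejected. When $S$ arrives,
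$$K\leftarrow\begin{cases}K[S,x]&\text{if }|K[S,x]|\ge2L,\\ K\setminus K[S,x]&\text{otherwise,}\end{cases}\tag{4}$$
and the trunk ends when $|K|<2L$. The only exception to (4) is a rejected small cut whose unsupported side is opposite to $x$. Then both sides have fewer than $2L$ fresh anchors, so (4) still gives the correct ending time.

Let $\kappa_t$ be the measure of the small cuts, with $\kappa_t=\infty$ once the trunk has ended. It is nondecreasing. Define the *horizon* and the *radius* by
$$\sigma=\inf\{t:t\kappa_t\ge2J\},\qquad R=\max\{\|b\|:b\in V_{\sigma^-}\}.$$

### 3.2 Focusing on One Companion

Let $a$ be the anchor of the first round that is nearest to $x$. Put $r=c/\varepsilon$ and $\bar r=\max(r,\|a\|)$. Given the anchors, draw a *companion* $p\sim\mu'_x$, independently of the rest of the algorithm. By Lemma 8,
$$\mathbb E\|p\|\le(1+7\varepsilon)c,\qquad\mathbb E\|a\|\le8c,\qquad\mathbb E\bar r\le3c/\varepsilon.\tag{5}$$

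We say that $x$ has *failed* once its home cell has lost $p$, or has lost all anchors within distance $\bar r$ of $x$. Let $\mathcal F$ be the event that $x$ eventually fails. Failure is impossible if $c=0$ or if the root is inactive. In those cases the first term of Lemma 10 below is zero, so we exclude them after that lemma.

For a piece $P$, let $\mathrm{avg}(P)$ be the average distance from $x$ to its anchors. List these anchors as $b_0,b_1,\dots$ by increasing distance from $x$, and set
$$g(P)=\|b_0\|+\sum_{j<\min(L,|B\cap P|)}D_P(b_0,b_j).$$
For pieces with more than $N$ anchors, set $g(P)=\mathrm{avg}(P)=0$ instead. By Fact 5,
$$\mathbb E_{D_P}\,g(P)\le O(L\ln N)\,\mathrm{avg}(P).\tag{6}$$

Define the *penalty*
$$\Psi=R+\beta_N\sum_{\text{exits }P\text{ before time }\sigma}g(P).$$
If $P(x)$ has at least $L$ anchors, replace $\Psi$ by the minimum of this value and $\beta_N\,g(P(x))$.

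**Lemma 10 (Focus on One Companion).** $\ \mathbb E\bigl[\mathbf 1_{\mathcal G}\|\pi(x)\|\bigr]\le\mathbb E[\mathbf 1_{\mathcal F}\Psi]+O_\varepsilon(\ln^2N)\,c.$

*Proof.* Fix the anchors, an outcome of the cutting process in $\mathcal G$, and the ultrametrics. Let $Y(\xi)$ be the expectation of $\|\pi(x)\|$ over the final runs of Random Thresholds.

If a piece $P$ has an open anchor, then it has one within distance $g(P)$ of $x$. This is immediate if $P$ has at most $L$ anchors. Otherwise, the smallest $D_P$-ball around $b_0$ that contains $b_0,\dots,b_{L-1}$ has an open anchor, by (1) and (3). So if $x$ is routed to $P$, Fact 4 gives $Y\le\beta_N\,g(P)$.

By (1) and (3), every active cell contains an open anchor. Hence $x$ is routed either to an exit created before $\sigma$, or to an anchor of $V_{\sigma^-}$. If $P(x)$ has at least $L$ anchors, then $x$ is routed to $P(x)$. This shows that $Y\le\Psi$.

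Let $b_0$ be the anchor of $P(x)$ nearest to $x$. For $p\in P(x)$, let $b(p)$ be the anchor that received the mass of $p$, and put
$$f(p)=\beta_N\bigl(\|b_0\|+D_{P(x)}(b_0,b(p))\bigr).$$
Put $f(p)=\infty$ for $p\notin P(x)$. Since $\mu'_x\le y'$, the $D_{P(x)}$-ball of radius $u/\beta_N-\|b_0\|$ around $b_0$ has mass at least $\Pr_p[f(p)\le u]$. If this ball has an open anchor, then $Y\le u$. By (3),
$$\Pr_\xi[Y\le u]\ge\Pr_p[f(p)\le u]\qquad\text{for all }u.$$
The penalty depends on neither $\xi$ nor $p$, so $\mathbb E_\xi Y\le\mathbb E_p\min(f(p),\Psi)$.

Use $\Psi$ when $x$ fails and $f(p)$ when it does not. In the second case, $\|b_0\|\le\bar r$ and $\|b(p)\|\le2\|p\|+\bar r$. By Fact 5, the expectation of $f(p)$ over the ultrametric is then $O(\ln^2N)(\|p\|+\bar r)$. Now apply (5). ∎

### 3.3 Supporting Lemmas

In Lemmas 11–14 the anchors are fixed, $Z$ is any fixed set of cuts, and expectations are over $\Pi$. Let $h=(1+2\varepsilon)\ln k$.

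For an anchor $b$, let $\tau_b$ be the minimum of $\sigma$ and the time at which $b$ leaves the trunk. Consider a large cut that separates $x$ from $b$. It is accepted and removes $b$, unless it is light for $b$ and $b$ is unripe. Hence, before $\tau_b$, the anchor $b$ is removed at rate at least $\|b\|-\delta_t(b)$, where
$$\delta_t(b)=\kappa_t+\ell_t(b)\,\mathbf 1[b\text{ is unripe}],\qquad\int_0^{\tau_b}\delta_t(b)\,dt\le3J.\tag{7}$$
The inequality follows from (2) and from $\int_0^t\kappa_s\,ds\le t\kappa_t<2J$ for $t<\sigma$.

**Lemma 11 (Radius).** *Let $\tau_Z$ be the first arrival time of a cut in $Z$. Then*
$$\text{(a) }\ \mathbb E[\sigma R]\le\ln|B|+3J+1,\qquad\text{(b) }\ \mathbb E\bigl[\mathbf 1[\tau_Z\le\sigma]\,(R-h/\sigma)^+\bigr]\le O_\varepsilon(1)\,\lambda(Z).$$

*Proof.* By (7) and Fact 6(b), $\Pr[\tau_b\ge t]\le e^{3J-\|b\|t}$. Every $b\in V_{\sigma^-}$ has $\tau_b=\sigma$, so $\Pr[\sigma R\ge u]\le|B|e^{3J-u}$. Integrating over $u$ gives (a).

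For (b), anchors with $\|b\|\le\lambda(Z)/\varepsilon$ contribute at most $\lambda(Z)/\varepsilon$ to the radius. Any other anchor contributes at most $\|b\|$, and only when $\tau_b\ge\max(\tau_Z,h/\|b\|)$. Condition on all arrivals in $Z$. The remaining cuts remove $b$ at rate at least $(1-\varepsilon)\|b\|-\delta_t(b)$. The density of $\tau_Z$ is at most $\lambda(Z)$, so the expected contribution of $b$ is at most
$$\|b\|\,\lambda(Z)\int_0^\infty e^{3J-(1-\varepsilon)\max(\|b\|t,\,h)}\,dt\le\lambda(Z)\,(h+2)\,e^{3J-(1-\varepsilon)h}.$$
Since $(1-\varepsilon)h\ge(1+\varepsilon/2)\ln k$, the sum over the $O_\varepsilon(k)$ anchors is $O_\varepsilon(1)\lambda(Z)$. ∎

**Lemma 12 (Exits).** *Let $\Gamma=(1+3J)H_N$.*

*(a) The expected sum of $\mathrm{avg}(P)$ over exits created by cuts of $Z$ at times at most $\sigma$ is at most $\Gamma\lambda(Z)$.*

*(b) Given the history up to a stopping time $\varphi$, the expected sum of $\mathrm{avg}(P)$ over exits created during $(\varphi,\sigma)$ is at most $2J\Gamma$ times the conditional expectation of $1/\sigma$.*

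*Proof.* Fix a cut $T$ and let $n_t=|V_t[T,x]|$. Let $s$ be the first time at which $T$ is small and $n_t\le N$. For (b), take the first such time from $\varphi$ on. Both conditions persist once they hold. For $s\le t<\sigma$, let $A_t$ be the average of $\|b\|$ over $V_t[T,x]$, or $0$ if that set is empty. We claim that, given any history with $s<\sigma$,
$$\mathbb E\int_s^\sigma A_t\,dt\le\Gamma.\tag{8}$$

Give each $b\in V_s[T,x]$ the weight $w_b=1/n_{\tau_b^-}$. The anchor with the $i$-th largest value of $\tau_b$ has weight at most $1/i$, so $\sum_bw_b\le H_N$. Also $1/n_t\le w_b$ for $t<\tau_b$. Write
$$\int_s^\sigma A_t\,dt=\sum_b\int_s^{\tau_b}\frac{\|b\|-\delta_t(b)}{n_t}\,dt+\sum_b\int_s^{\tau_b}\frac{\delta_t(b)}{n_t}\,dt.$$
In the first sum, each numerator is at most the removal rate of $b$. By Fact 6(a), that sum has expectation at most $\mathbb E\sum_bw_b$. The second sum is at most $3J\sum_bw_b$ by (7). This proves (8).

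If $T$ creates an exit $P$ with at most $N$ anchors at time $t$, then $\mathrm{avg}(P)=A_{t^-}$. So (a) follows from Fact 6(a) by integrating (8) over $T\in Z$. For (b), integrate over all cuts. The cuts with $s<\sigma$ have measure at most $\kappa_{\sigma^-}\le2J/\sigma$. ∎

The next lemma is the reason for being patient.

**Lemma 13 (Light Cuts).** *Let $\mathcal L$ be the event that a light cut of $Z$ is accepted on the trunk by time $\sigma$. Then $\mathbb E[\mathbf 1_{\mathcal L}/\sigma]\le\varepsilon\lambda(Z)$.*

*Proof.* Suppose $b$ is ripe at a time $t<\tau_b$. Every cut that is light for $b$ would be accepted and would put $b$ in a piece. Then $b$ leaves the trunk or the trunk ends, so each such cut triggers $\tau_b$. These cuts have measure at least $J/t$. By Fact 6(b), from any stopping time onward,
$$\mathbb E\int^{\tau_b}\mathbf 1[b\text{ is ripe}]\,\frac{dt}t\le\frac1J .$$

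Fix $T\in Z$. When $T$ first becomes light, fewer than $L$ anchors of the trunk lie on the side of $x$. From then on, $T$ can be accepted only while one of them is ripe and still on the trunk. An acceptance at time $t\le\sigma$ contributes $1/\sigma\le1/t$. Fact 6(a) now bounds the expectation by $\lambda(Z)L/J\le\varepsilon\lambda(Z)$. ∎

The following lemma determines the leading constant.

**Lemma 14 (Large Cuts).** *Let $\omega(T,\Pi)\in[0,1]$ be any measurable weight. Summing over the large arrivals $(T,\tau)\in\Pi$ with $T\in Z$ and $\tau\le\sigma$,*
$$\mathbb E\sum\frac{\omega\bigl(T,\Pi\setminus\{(T,\tau)\}\bigr)}{\sigma}\le\int_Z\bigl(\mathbb E\,\omega(T,\Pi)+2\varepsilon\bigr)\,d\lambda(T).$$

*Proof.* Fix a cut $T$ that is large at time $0$; no other cut contributes. Run rule (4) on the stream $\Pi$, starting from $B[T,x]$ instead of $B$. Denote the resulting quantities by $K^T_t$, $\kappa^T_t$ and $\sigma_T$. We claim that
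$$\text{if }T\text{ is large at time }t,\text{ then }K^T_t=K_t[T,x].\tag{9}$$
Use induction over the arrivals up to time $t$. When $S$ arrives, the side that $K$ retains contains $K_t[T,x]$, and hence at least $2L$ points of $K^T$. If this is the side of $x$, then $K^T$ retains it too. Otherwise the side of $x$ has fewer than $2L$ points of $K$, and so fewer than $2L$ points of $K^T$. Then both processes discard it. This proves (9).

Let $\zeta$ be the minimum of $\sigma$ and the first time at which $T$ is not large. Insert an arrival $(T,\tau)$ into $\Pi$. Up to a null set, it is counted in the sum exactly when $\tau<\zeta$. In that case, by (9), the modified process coincides with $K^T$ from time $\tau$ on. Since $t\kappa^T_t$ is nondecreasing, the modified horizon is $\max(\tau,\sigma_T)$. By Fact 6(a), the left side of the lemma equals
$$\int_Z\mathbb E\Bigl[\omega(T,\Pi)\int_0^\zeta\frac{d\tau}{\max(\tau,\sigma_T)}\Bigr]d\lambda(T)\le\int_Z\mathbb E\Bigl[\omega(T,\Pi)+\frac{(\zeta-\sigma_T)^+}{\sigma_T}\Bigr]d\lambda(T).$$

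It remains to bound the last term. Condition on the history up to $\sigma_T$. For $(1+\varepsilon)\sigma_T\le t<\zeta$, we have
$$\kappa^T_t\ge\frac{2J}{\sigma_T}\qquad\text{and}\qquad\kappa_t<\frac{2J}{(1+\varepsilon)\sigma_T}.$$
So the cuts that are small for $K^T_t$ but large for $K_t$ have measure at least $\varepsilon J/\sigma_T$. If such a cut $S$ arrives, then $K[T,x]$ becomes $K^T[S,x]$, which has fewer than $2L$ points. This triggers $\zeta$. By Fact 6(b), the conditional expectation of $(\zeta-\sigma_T)^+/\sigma_T$ is at most $\varepsilon+1/(\varepsilon J)\le2\varepsilon$. ∎

The point $x$ can also fail by keeping its companion and losing all nearby anchors. We show that this is rare, even after it has lost $a$.

Let $t_0=1/(\varepsilon c)$. Call $p$ *regular* if it was drawn from the component $\mu_x$ of $\mu'_x$ and $\|p\|\le r$. Define $\omega^*(T,\Pi)\in\{0,1\}$ to be $1$ when $T$ does not separate $x$ from $p$, and at least one of the following holds:

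- $p$ is not regular;
- every anchor within distance $r$ of $x$ is separated from $x$ by $T$, or by a cut that arrives in $\Pi$ by time $t_0$ and does not separate $x$ from $p$.

**Lemma 15 (Spare Anchors).** *Given the first round of anchors, every cut $T$ satisfies $\mathbb E\,\omega^*(T,\Pi)\le3\varepsilon$. The expectation is over the other rounds, $p$ and $\Pi$.*

*Proof.* By Markov's inequality, $p$ is irregular with probability at most $2\varepsilon$.

For a set $\Sigma$ of cuts, let $Y(\Sigma)$ consist of the points of $F$ within distance $r$ of $x$ that no cut of $\Sigma\cup\{T\}$ separates from $x$. Put $q(\Sigma)=\mu_x(Y(\Sigma))$. Let $\Sigma_0$ be the cuts that arrive by time $t_0$, and let $\Sigma_p$ be those among them that do not separate $x$ from $p$. By Lemma 8, the other $M-1$ rounds all miss $Y(\Sigma_p)$ with probability at most $e^{-(M-1)q(\Sigma_p)}$.

Fix a regular $p$ that $T$ does not separate from $x$. The law of $\Sigma_p$ is that of $\Sigma_0$ conditioned on $p\in Y(\Sigma_0)$. This event has probability $e^{-t_0\|p\|}\ge e^{-1/\varepsilon^2}$. So the regular companions contribute at most
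$$e^{1/\varepsilon^2}\,\mathbb E\Bigl[\sum_{p\in Y(\Sigma_0)}\mu_x(p)\,e^{-(M-1)q(\Sigma_0)}\Bigr]=e^{1/\varepsilon^2}\,\mathbb E\bigl[q(\Sigma_0)\,e^{-(M-1)q(\Sigma_0)}\bigr]\le\frac{e^{1/\varepsilon^2}}{M-1}\le\varepsilon.\qquad∎$$

**Lemma 16 (Late Failures).** *Let $\mathcal F_{\rm late}$ be the event that $x$ fails but has not failed by time $\sigma$. For large $k$, $\ \mathbb E[\mathbf 1_{\mathcal F_{\rm late}}\Psi]\le O(\varepsilon)\ln k\cdot c$.*

*Proof.* On this event the home cell is still active at time $\sigma$. So there has been no exit, and $\Psi\le R$.

Condition on the anchors, on $p$, and on a history up to $\sigma$ in which the home cell is active and $x$ has not failed. The home cell contains $p$ and an anchor $b$ with $\|b\|\le\bar r$. Call a cut *bad* if it separates $x$ from $p$ or from $b$. Bad cuts have measure at most $\|p\|+\bar r$.

At each time $t\ge\sigma$, the small cuts have measure at least $2J/\sigma$. If $b$ is unripe, exclude the cuts that are light for $b$, which have measure less than $J/t$. At least $J/\sigma$ of measure remains. Consider a remaining cut that is not bad. Its side containing $x$ is supported and has fewer than $2L$ fresh anchors. Whether the cut is accepted or rejected, the home cell becomes a piece containing $p$ and $b$, and $x$ does not fail.

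Thus a bad cut arrives first with probability at most $(\|p\|+\bar r)\sigma/J$. By Lemma 11(a), the expectation in the statement is at most
$$\frac{\mathbb E[\|p\|+\bar r]}{J}\,\bigl(\ln|B|+3J+1\bigr).$$
The claim follows from (5) and $J\ge1/\varepsilon^2$. ∎

### 3.4 Proof of Theorem 3

Let $Z$ be the set of cuts that separate $x$ from $p$ or from $a$. By (5), $\mathbb E\lambda(Z)\le11c$. We apply Lemmas 11–14 conditionally on the anchors and $p$.

Let $\varphi$ be the first time at which a cut of $Z$ is accepted in the home cell. Since $\|a\|\le\bar r$, the point $x$ cannot fail before $\varphi$. Define two events:

- $\mathcal E$: the point $x$ fails by time $\sigma$, and no medium cut of $Z$ is accepted in the home cell by then;
- $\mathcal E'$: we have $\varphi\le\sigma$, and the cut accepted at time $\varphi$ is not medium.

Then $\mathcal E\subseteq\mathcal E'$, and $\mathcal E'$ is determined at time $\varphi$. We claim that
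$$\begin{aligned}\mathbf 1_{\mathcal F}\Psi\le{}&\mathbf 1_{\mathcal E}\,\frac h\sigma+\mathbf 1_{\mathcal F_{\rm late}}\Psi+\mathbf 1[\tau_Z\le\sigma]\Bigl(R-\frac h\sigma\Bigr)^+\\&+\beta_N\sum_{\substack{\text{exits created by }Z\\ \text{by time }\sigma}}g(P)\;+\;\mathbf 1_{\mathcal E'}\,\beta_N\sum_{\text{exits during }(\varphi,\sigma)}g(P).\end{aligned}\tag{10}$$
Late failures are covered by the second term. If a medium cut of $Z$ is accepted in the home cell by time $\sigma$, it creates the exit $P(x)$, which has at least $L$ anchors. Then the fourth term covers $\Psi$. The remaining case is $\mathcal E$. There $\tau_Z\le\varphi\le\sigma$ and no exit precedes $\varphi$. So the first and third terms cover $R$, and the last two terms cover the exits.

**The lower-order terms.** Lemma 16 bounds the second term of (10). By Lemma 11(b), the third has expectation $O_\varepsilon(c)$. By (6) and Lemma 12(a), the fourth has expectation $O_\varepsilon(\ln^3N)\,c$. Lemma 13, together with Lemma 14 for $\omega=1$, gives
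$$\mathbb E[\mathbf 1_{\mathcal E'}/\sigma]\le(1+3\varepsilon)\,\mathbb E\lambda(Z)=O(c).$$
So by (6) and Lemma 12(b), the fifth term also has expectation $O_\varepsilon(\ln^3N)\,c$.

**The main term.** On $\mathcal E$, at least one of four things happens. We bound the contribution of each to $\mathbb E[\mathbf 1_{\mathcal E}/\sigma]$.

1. *The horizon exceeds $t_0$.* This contributes at most $1/t_0=\varepsilon c$.
2. *A light cut of $Z$ is accepted by time $\sigma$.* By Lemma 13, this contributes at most $11\varepsilon c$.
3. *A large cut separating $x$ from $p$ arrives by time $\sigma$.* By Lemma 14 with $\omega=1$, this contributes at most $(1+2\varepsilon)\mathbb E\|p\|\le(1+2\varepsilon)(1+7\varepsilon)c$.
4. *None of the above.* Then at time $\sigma\le t_0$, the home cell still contains $p$ and has lost every anchor within distance $\bar r$. In particular it lost $a$, through a large arrival $(T,\tau)$. No cut accepted in the home cell by time $\sigma$ separates $x$ from $p$, so $\omega^*(T,\Pi\setminus\{(T,\tau)\})=1$. Apply Lemma 14 to the cuts separating $x$ from $a$, and then Lemma 15. The contribution is at most $(3\varepsilon+2\varepsilon)\mathbb E\|a\|\le40\varepsilon c$.

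Hence $\mathbb E[\mathbf 1_{\mathcal E}/\sigma]\le(1+O(\varepsilon))c$. Combining this with (10) and Lemma 10 gives
$$\mathbb E\bigl[\mathbf 1_{\mathcal G}\|\pi(x)\|\bigr]\le\Bigl((1+O(\varepsilon))\ln k+O_\varepsilon\bigl((\ln\ln k)^3\bigr)\Bigr)c.$$
Restarting until $\mathcal G$ holds divides this bound by $\Pr[\mathcal G]=1-O_\varepsilon(1/k)$. For $k\ge k_0(\varepsilon)$, the result is at most $(1+O(\varepsilon))\ln k\cdot c$. This proves Theorem 3, and with it Theorem 1. ∎

## 4 A Matching Lower Bound on the Approximability

We reduce from Set Cover: given sets $A_1,\dots,A_m\subseteq U$ and an integer $1\le t\le m$, decide whether at most $t$ of them cover $U$. This problem is NP-hard, and W[2]-hard with parameter $t$ [DF13]. Set
$$q=\lceil3/\varepsilon\rceil,\qquad s=\lceil q\ln(t+1)\rceil+s_0,\qquad d=qs,$$
where $s_0\ge4$ is a large constant depending on $\varepsilon$. The usual greedy covering argument gives a set system with no small hitting set.

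**Lemma 17 (Set System).** *In time $2^{O(d)}$, one can construct a family $\mathcal S$ of at most $\lceil de^{s/(q-2)}\rceil$ distinct $s$-subsets of $[d]$ such that every hitting set of $\mathcal S$ has more than $s$ elements.*

*Proof.* A random $s$-set is disjoint from a given $s$-set with probability at least
$$\Bigl(1-\frac s{d-s}\Bigr)^s\ge e^{-s/(q-2)}.$$
Start with the list of all $s$-sets. Repeatedly add to $\mathcal S$ an $s$-set that is disjoint from as many listed sets as possible, and delete those from the list. After $\lceil de^{s/(q-2)}\rceil$ steps, at most $2^de^{-d}<1$ sets remain. ∎

For fixed $\varepsilon$, this running time is polynomial in $t$.

**The instance.** There are $d$ *main* coordinates, a *selector* coordinate $(i,j)$ for each $0\le i\le t$ and $j\in[m]$, and one *key* coordinate. Let
$$\delta=\frac1{d\,(|U|+1)\,((t+1)m+1)},\qquad Q=\frac{d^2}\delta .$$
The data set consists of the following points. Coordinates that are not mentioned are zero.

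1. For each $S\in\mathcal S$, there are $Q$ copies of a *far site*. It has value $1$ on the main coordinates in $S$, and value $\delta$ on the key.
2. For each $0\le i\le t$, there are $Q$ copies of a *near site* $v_i$. It has value $\delta$ on the selectors $(i,1),\dots,(i,m)$.
3. There is one copy of each main unit vector $\mathbf e_1,\dots,\mathbf e_d$.
4. For each $u\in U$, there are $d$ copies of an *element point* $x_u$. It has value $\delta$ on the key, and on every selector $(i,j)$ with $u\in A_j$.

Let $k=|\mathcal S|+t+1$ be the number of sites. The main coordinates of items 1 and 3 follow the construction of [GPSY23].

**Lemma 18 (Reduction).** *The sites are optimal unrestricted centers, and $\mathrm{OPT}\le d+1$. If $t$ sets cover $U$, then $\mathrm{OPT}_{\rm tree}=\mathrm{OPT}$. Otherwise $\mathrm{OPT}_{\rm tree}\ge s^2-1$.*

*Proof.* Each unit vector and each element point is equidistant from all near sites, and is closer to them than to any far site. By the choice of $\delta$, using the sites as centers costs at most $d+1$.

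Consider a partition into at most $k$ clusters that keeps identical points together, as trees and nearest-center assignments do. A cluster containing two sites costs at least $Q\delta=d^2$. So if the total cost is less than $d^2$, every cluster contains exactly one site. The copies of that site form a majority of the cluster, so the site is its median. It follows that the sites are optimal centers.

*Yes case.* Let $A_{j_1},\dots,A_{j_t}$ cover $U$. Cut on the selectors $(1,j_1),\dots,(t,j_t)$ in turn, always continuing on the zero side. The $i$-th cut creates a leaf containing $v_i$ and possibly some element points. After these cuts, no element point remains. Now cut on the key. Its zero side contains $v_0$ and the unit vectors. Its positive side contains only the far sites, which we separate by main coordinates. Every point shares its leaf with a nearest site, so the tree costs exactly $\mathrm{OPT}$.

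*No case.* Suppose a tree costs less than $s^2-1$. Then it has $k$ leaves with one site each. Follow the path from the root to the leaf containing the origin. Every cut on this path has sites on both sides. So it separates the two values of its coordinate, and its positive side leaves the path.

If the path ends at a far site, then every unit vector ends with a far site. Indeed, a unit vector either follows the whole path or leaves it at a main cut, whose positive side contains no near site. The cost is then at least $d(s-1)\ge s^2-1$. So the path ends at a near site.

Each selector cut on the path removes a different near site, so there are at most $t$ such cuts. The corresponding sets miss some $u\in U$. If the path contains a key cut, then $x_u$ follows the path up to that cut, and enters a subtree with only far sites. Its copies cost at least $ds\ge s^2-1$. So the path contains no key cut.

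All far sites therefore leave the path at main cuts. The coordinates of these cuts form a hitting set of $\mathcal S$, so there are at least $s+1$ of them. For each such coordinate $j$, the point $\mathbf e_j$ ends with a far site and pays at least $s-1$. The total is at least $s^2-1$, a contradiction. ∎

*Proof of Theorem 2.* In the no case,
$$\frac{\mathrm{OPT}_{\rm tree}}{\mathrm{OPT}}\ge\frac{s^2-1}{qs+1}\ge\frac{s-1}q.$$
Since $t+1\le e^{s/q}$, we have $k\le(d+2)e^{s/(q-2)}$. Hence
$$\beta_k\le2+\ln(qs+2)+\frac s{q-2}.$$
As $s$ grows, the ratio of these two bounds tends to $1-2/q$, which exceeds $1-\varepsilon$. So a large enough $s_0$ gives $\mathrm{OPT}_{\rm tree}\ge(1-\varepsilon)\beta_k\cdot\mathrm{OPT}$. The reduction takes polynomial time, and $k$ depends only on $t$ and $\varepsilon$. This proves both hardness statements. ∎

## Appendix A. Proofs from Section 2

*Proof of Lemma 7.* Fix an odd integer $m\ge16/\varepsilon^2$. Let $F$ consist of the coordinatewise medians of all $m$-tuples of data points.

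Consider an optimal cluster, and the median of $m$ independent uniform samples from it. Suppose a cut has a fraction $\eta\le\frac12$ of the cluster on its minority side. This cut contributes $\eta$ to the average cost of a center on the majority side, and $1-\eta$ to that of a center on the minority side.

By Chebyshev's inequality, the sample median is on the minority side with probability at most $4\eta/(m(1-2\eta)^2)$. If $1-2\eta\ge1/\sqrt m$, the expected excess over $\eta$ is therefore at most $4\eta/\sqrt m$. Otherwise $\eta\ge\frac14$, and the excess is at most $1/\sqrt m\le4\eta/\sqrt m$. Integrating over cuts shows that some point of $F$ is a $(1+\varepsilon)$-approximate center for the cluster. ∎

*Proof of Lemma 8.* Scan $\mathcal X$ in increasing order of $c_x$. Make $x$ a *leader* unless an earlier leader lies within distance $4c_x$ of it. Every $x$ then has a leader $j$ with $\|x-j\|\le4c_x$ and $c_j\le c_x$.

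Let $R_j$ be half the distance from leader $j$ to the nearest other leader, or $\infty$ if there is none. Then $R_j>2c_j$. Let $G_j$ be the restriction of $\mu_j$ to the open ball of radius $R_j$ around $j$. By Markov's inequality, its mass $m_j$ satisfies
$$1-m_j\le c_j/R_j\le\tfrac12.$$
The balls are disjoint, so $\sum_jG_j\le y$. If the remainder $y-\sum_jG_j$ has mass $m>0$, divide it into $\lceil m\rceil$ equal measures.

We have written $y$ as a sum of at most $2k+1$ measures of mass at most $1$, all but at most one of which have mass at least $\frac12$. Independently for each of them, draw a point from the normalized measure and place the whole mass there. This defines $\hat y$ and gives property 1. The draw from a measure $G$ misses $Y$ with probability at most $1-G(Y)$, which gives property 2.

For property 3, let $j$ be the leader of $x$, and let $j'$ be the leader nearest to $j$. Let $\hat\mu_x$ put mass $m_j$ on the draw from $G_j$, and the remaining mass, if any, on the draw from $G_{j'}$. The latter draw is within distance $2R_j+R_{j'}\le3R_j$ of $j$. So the expected cost is at most $4c_x+c_j+3c_j\le8c_x$. ∎

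*Proof of Lemma 9.* Extend the cutting process by ignoring freshness, and stopping only at cells with fewer than $2L$ anchors. The actual process is a truncation of the extended one, which has at most $2|B|$ cells.

In a given cell, whether a cut would be accepted depends only on the cell's anchors and the time. We may therefore generate accepted and rejected cuts from independent streams. Condition on all accepted cuts of the extended process and on their times. The rejected cuts still form a Poisson process.

Fix a cell with more than $N$ anchors. Consider the cuts rejected in it and in its ancestors. Each of them affects the freshness of fewer than $L$ anchors. By (2), those affecting a given anchor have total intensity at most $J$. Split this Poisson process into $4J$ independent, identically distributed layers, and apply the layers one at a time.

Suppose that $n$ anchors of the cell are fresh before a layer. Let $W$ count the pairs consisting of a cut of the layer and one of these anchors that it affects. Then $W$ is compound Poisson, with jumps at most $L$ and mean at most $n/4$. Since $e^u-1\le(e-1)u$ on $[0,1]$,
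$$\Pr[W\ge n/2]\le e^{-n/(2L)}\,\mathbb Ee^{W/L}\le\exp\Bigl(-\frac{(3-e)n}{4L}\Bigr)\le e^{-n/(15L)}.$$
This is at most $k^{-2}$ whenever $n\ge30L\ln k$.

So with probability at least $1-4J/k^2$, each layer leaves at least half of the fresh anchors fresh. The cell then keeps at least $N/16^J\ge2L$ fresh anchors until it is split, and it does not become a piece. A union bound over the $O_\varepsilon(k)$ cells completes the proof. ∎
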